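# The Price of a Small Penalty: Sharp Termination Bounds for the Augmented Lagrangian Method in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Linear Program, one iteration of the Augmented Lagrangian Method (ALM) returns an exact dual solution once the penalty reaches a threshold $\eta^*$. Large-scale solvers instead take many iterations with smaller penalties. We determine how large the sum of those penalties may have to be. When the dual objective is a shifted norm on $\mathbb R^r$, the worst case is exactly $(2^r-1)\eta^*$, however ill-conditioned the problem is. For any Linear Program with a unique dual solution, a sum of $\frac{(1+\sigma)^r-1}{\sigma}\bar\eta$ suffices. Here $\bar\eta$ is a two-sided version of $\eta^*$, $r$ is at most the rank of the constraint matrix, and $\sigma$ compares the residuals with the right-hand-side ranging region. This factor is optimal for every $r$ and $\sigma$, even for network flow on a path. In particular, a problem solved in one iteration at penalty $\eta^*$ can need $2^r$ iterations at $0.99\,\eta^*$. We also find the critical growth factor for the penalty, and the optimal bound on the extinction time of a norm's gradient flow in terms of the dual norm.

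## 1 Introduction

The Augmented Lagrangian Method (ALM) reduces a Linear Program (LP) to a sequence of bound-constrained quadratic problems. Yen, Zhong, Hsieh, Ravikumar and Dhillon [1] solve these by Coordinate Descent, and their algorithm, AL-CD, scales to sparse LPs with millions of variables. Their complexity theorem sets the penalty above a problem-dependent constant $L$. Their implementation starts at penalty 1 and multiplies it by a constant when needed. Small penalties are attractive because their bound on the work per subproblem grows with the penalty.

With exact subproblems, both choices end in finitely many steps. ALM terminates on an LP for any fixed penalty [3, 4], and one iteration is enough when the penalty is at least a threshold $\eta^*$ [4, 5, 6]. ALM is a proximal point method whose step size is the penalty [2], so one may expect $k$ iterations at penalty $\eta^*/k$ to do the work of one iteration at $\eta^*$. This raises a question: *if one step of size $\eta^*$ solves the problem, how much total penalty can smaller steps need?*

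The existing termination bound is based on sharpness [7, 8]. If the dual objective grows at rate $\mu$ away from its minimizer $y^*$, a total penalty of $\|y^0-y^*\|/\mu$ suffices. Other analyses of ALM on polyhedral problems use error-bound constants of the same kind [1, 9, 10]. These constants measure the worst direction of the problem, whether or not the initial error points that way. Already in two dimensions, $\|y^0-y^*\|/\mu$ can exceed $\eta^*$ by any factor.

The same comparison appears in imaging, where small steps give the total variation flow and one large step gives total variation denoising. The two coincide on an unweighted path [11] and under certain orthogonality conditions [12, 13], but not on general graphs [14]. The extinction time of such a flow is known to lie between the dual norm of the data and a bound involving a Poincaré constant [13]. These are the counterparts of $\eta^*$ and $\|y^0-y^*\|/\mu$. We know of no earlier upper bound on the ratio to $\eta^*$ that holds for all norms of a given dimension.

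This work gives such a bound, with the optimal constant. The proof shows that the rescaled dual error passes one Kolmogorov width of the ranging region each time a weighted sum of the penalties grows by the factor $1+\sigma$. The same argument gives a dimension-free convergence rate and improves the sharpness bound. Matching examples show that the penalty must grow by a factor larger than $1+\sigma$ to avoid an exponential loss. For $\sigma=1$, our rate has the form $2^kd_k$ known from greedy reduced basis methods [15, 16], and our examples double in the same way as Wilkinson's example for partial pivoting [17]. Those results concern other algorithms and are not used in the proofs.

## 2 Linear Program and Exact Penalty

Consider
$$
\min_x\ c^Tx\qquad \text{s.t.}\quad Ax=b,\quad x\in X=\{x:\ell\le x\le u\},\tag{1}
$$
where $A$ is $m\times n$ and the bounds may be infinite. The LP of [1] takes this form once its slack variables are included in $x$. The dual problem is to minimize
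$$
g(y)=b^Ty+\sup_{x\in X}\ -(c+A^Ty)^Tx.\tag{2}
$$
All multipliers produced by ALM lie in $y^0+\operatorname{range}(A)$. We assume that (1) has an optimal solution and that $g$ has a unique minimizer $y^*$ in this affine space. A nondegenerate optimal basis is sufficient.

The *ranging region* $K=\partial g(y^*)$ consists of the vectors $v$ for which $y^*$ stays optimal when $b$ is replaced by $b-v$. By uniqueness, $K$ contains a ball of $\operatorname{range}(A)$ about the origin, of some radius $\mu>0$. Define
$$
\|v\|_K=\inf\{s>0:\ \pm v\in sK\},\qquad
\eta^*=\inf\{\eta>0:\ y^0-y^*\in\eta K\},\qquad
\bar\eta=\|y^0-y^*\|_K.\tag{3}
$$
Unmarked norms are Euclidean. One ALM iteration from $y^0$ is exact if and only if its penalty is at least $\eta^*$. The two-sided threshold $\bar\eta$ asks for exactness from the mirror image $2y^*-y^0$ as well.

We call $\sigma\ge1$ a *residual ratio* of a run if $\|Ax^t-b\|_K\le\sigma$ for all its primal iterates $x^t$. When $X$ is bounded, one value serves for every run:
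$$
\sigma_X=\max_{x\in X}\|Ax-b\|_K.
$$
This number is unchanged by replacing $(A,b)$ with $(RA,Rb)$ for any invertible $R$, so it does not restrict the conditioning of $A$. Since $K\subseteq b-AX$, we have $\eta^*\le\bar\eta\le\sigma_X\eta^*$.

Some parameter of this kind is necessary. Appendix B.1 gives a standard-form LP with two variables and $\eta^*=1$ that needs arbitrarily many iterations at penalty $0.99$. The ratio can be large for a general LP, but it is small in the following two examples.

**Total Variation on a Graph** Let $A$ be an incidence matrix with columns $a_j$, and take $X=[-w,w]$, $b=0$, $y^0=0$ and $c=A^Tf$ with $f\in\operatorname{range}(A)$. Then $g(y)=\sum_jw_j|a_j^T(y+f)|$ and $K=AX$, so $\sigma_X=1$. The threshold $\eta^*=\bar\eta$ is the least congestion with which the demand $f$ can be routed under capacities $w$. More generally, 1 is a residual ratio whenever $g(y)-g(y^*)$ is a seminorm of $y-y^*$.

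**Robust $\ell_1$ Regression** Let $M$ have full column rank, and let $v=My^*+e$ with $e$ supported on a set $O$ of outliers. Taking $A=M^T$, $b=0$, $c=-v$ and $X=[-1,1]^n$ gives $g(y)=\|v-My\|_1$. Suppose that $\|(Md)_O\|_1\le\gamma\|Md\|_1$ for all $d$, with $\gamma<1/2$, as in decoding by linear programming [18]. Then $g(y^*+d)-g(y^*)\ge(1-2\gamma)\|Md\|_1$, so $\sigma_X\le1/(1-2\gamma)$, however correlated the features are.

## 3 Total Penalty of the Augmented Lagrangian Method

We discuss the primal method. The dual method of [1] is the same algorithm applied to the dual LP.

### 3.1 Augmented Lagrangian Method

**Algorithm 1** ALM with penalties $\eta_t>0$, where $\sum_t\eta_t=\infty$

---

For $t=1,2,\dots$

1. Find $x^t\in\arg\min_{x\in X}\ c^Tx+\langle y^{t-1},Ax-b\rangle+\frac{\eta_t}{2}\|Ax-b\|^2$.
2. Set $\Delta^t=Ax^t-b$ and $y^t=y^{t-1}+\eta_t\Delta^t$.

---

The optimality condition of step 1 says that $x^t$ minimizes $(c+A^Ty^t)^Tx$ over $X$. Hence $-\Delta^t\in\partial g(y^t)$ and $y^t=\mathbf{prox}_{\eta_tg}(y^{t-1})$, as shown in [2]. We say the method has *terminated* when $y^t=y^*$. The next subproblem then yields a primal solution. The *total penalty* is
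$$
T_t=\eta_1+\dots+\eta_t,\qquad T_0=0.
$$

### 3.2 Convergence Analysis

The penalties below are arbitrary and may be chosen adaptively. The proofs are in the appendices.

**Theorem 1** (Finite Termination). *Let $\sigma$ be a residual ratio of the run, and let $r$ be the dimension of the span of its residuals $\Delta^1,\Delta^2,\dots$. Then $y^t=y^*$ for every $t\ge1$ with*
$$
T_t\ \ge\ \frac{(1+\sigma)^r-1}{\sigma}\,\bar\eta.\tag{4}
$$
*Conversely, $y^t=y^*$ requires $T_t\ge\bar\eta/\sigma$.*

If $X$ is bounded, a total penalty of $((1+\sigma_X)^r-1)\eta^*$ therefore suffices. If $\sigma_X=1$, the method needs at least $\eta^*$ and at most $(2^r-1)\eta^*$.

Each of the three structures exploited in [1] limits the exponent. For a primal solution $x^*$ we have $\Delta^t=A(x^t-x^*)$. So $r$ is at most the number of variables that ever differ from their optimal values, the number of multipliers that ever move, and the inner dimension of any factorization $A=UV^T$.

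Theorem 1 follows from a rate that does not involve the dimension. The Kolmogorov widths of a compact set $C\subset\mathbb R^m$ are
$$
d_k(C)=\min_{\dim V\le k}\ \max_{v\in C}\ \operatorname{dist}(v,V),
$$
where $V$ ranges over linear subspaces.

**Theorem 2** (Convergence Rate). *Let $g$ be any closed proper convex function on $\mathbb R^m$, and let $y^s=\mathbf{prox}_{\eta_sg}(y^{s-1})=y^{s-1}+\eta_s\Delta^s$. Let $C=-C$ be a compact convex subset of $\partial g(y^*)$. Suppose that $y^0-y^*\in\tau_0C$ and $\Delta^1,\dots,\Delta^t\in\sigma C$, where $\tau_0>0$ and $\sigma\ge1$. Then, for every integer $k\ge0$,*
$$
T_t\ge\frac{(1+\sigma)^k-1}{\sigma}\,\tau_0
\quad\Longrightarrow\quad
\|y^t-y^*\|\le(1+\sigma)^k\,\tau_0\,d_k(C).\tag{5}
$$

For an LP with bounded $X$, take $C=K\cap(-K)$ and $\tau_0=\bar\eta$. Since $C\subseteq A(x^*-X)$, we have $d_k(C)\le s_{k+1}(A)\operatorname{diam}(X)$, where $s_{k+1}$ is the $(k+1)$-st singular value. Rapidly decaying singular values thus improve (5), although they make sharpness constants worse.

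The next theorem makes the comparison with the sharpness bound. Put $L=\|y^0-y^*\|/\mu$. This is an admissible value of the error-bound constant in [1], and $L\ge\bar\eta$.

**Theorem 3** (Improved Sharpness Bound). *In the setting of Theorem 1, $y^t=y^*$ for every $t\ge1$ with*
$$
T_t\ \ge\ \frac1\sigma\Big((1+\sigma)\,\bar\eta^{\frac1{1+\sigma}}L^{\frac\sigma{1+\sigma}}-\bar\eta\Big).\tag{6}
$$

By the weighted AM–GM inequality, the right side is smaller than the classical bound $L$ unless $\bar\eta=L$. For $\sigma=1$ it is $2\sqrt{\bar\eta L}-\bar\eta$. We do not claim that the exponent in (6) is optimal.

### 3.3 Matching Lower Bound

Let $A$ have $r$ linearly independent columns, and suppose that $Q=A^TA$ satisfies
$$
Q_{ij}\le0\quad(i\ne j),\qquad Q_{j,j-1}\le-\beta Q_{jj}\quad(2\le j\le r)\tag{7}
$$
for some $\beta>0$. The incidence matrix of a path, with columns $e_j-e_{j+1}$, qualifies with $\beta=1/2$. So does the matrix with columns $e_j-\zeta e_{j+1}$ for small $\zeta>0$, whose condition number is arbitrarily close to 1.

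Given $\sigma\ge1$ and $\delta\in(0,1/2]$, start from $y^0=0$ on the LP
$$
\min_x\ (Qw)^Tx\quad\text{s.t.}\quad Ax=0,\quad -w\le x\le\sigma w,
\qquad w_j=\Big(\frac{\beta\delta}{2(1+\sigma)}\Big)^{j-1}.\tag{8}
$$

**Theorem 4** (Lower Bound). *The LP (8) has $\eta^*=\bar\eta=1$ and $\sigma_X=\sigma$. For any penalties, let $0=N_0\le N_1\le\dots\le N_r$ satisfy*
$$
T_{N_j}-T_{N_{j-1}}\le(1-\delta)(1+\sigma T_{N_{j-1}}),\qquad j=1,\dots,r.\tag{9}
$$
*Then $y^t\ne y^*$ for all $t\le N_r$.*

**Corollary 1** (Tightness). *Consider the LP (8).*

*(a) If every $\eta_t\le\delta$, the method has not terminated as long as*
$$
T_t\le\frac{(1+(1-2\delta)\sigma)^r-1}{\sigma}.
$$
*Letting $\delta\to0$ shows that the factor in (4) is optimal for every $r$ and $\sigma$.*

*(b) Let $\sigma=1$, $\epsilon\in(0,1)$ and $\delta=\epsilon2^{-r}$. Penalty 1 needs one iteration, while every constant penalty $\eta\le1-\epsilon$ needs at least $2^r$ iterations.*

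If the total penalty is measured against $\eta^*$ instead of $\bar\eta$, these results place the worst-case factor for bounded $X$ between $((1+\sigma_X)^r-1)/\sigma_X$ and $(1+\sigma_X)^r-1$. The two values agree when $\sigma_X=1$. Letting the steps tend to zero in that case gives a statement about gradient flows.

**Corollary 2** (Extinction Time). *Let $J$ be a seminorm on a Euclidean space whose null space has codimension $r$. Let $f$ be orthogonal to that null space, and put $\|f\|_*=\sup\{\langle f,v\rangle:J(v)\le1\}$. The solution of $\dot v\in-\partial J(v)$ with $v(0)=f$ reaches zero by time*
$$
(2^r-1)\,\|f\|_*.
$$
*The constant is optimal, even for weighted total variation on a path with $r$ edges.*

On the unweighted path the optimal constant is 1 [11]. Edge weights alone therefore produce the largest gap possible for any norm.

## 4 Practical Issues

### 4.1 Growth Factor of the Penalty

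The algorithm of [1] leaves the factor by which the penalty grows unspecified. This factor has a sharp threshold.

**Theorem 5** (Critical Growth Factor).

*(a) In the setting of Theorem 1, let $\eta_t=\rho^{t-1}\eta_1$ with $\eta_1\le\bar\eta$ and $\rho>1+\sigma$. The total penalty at termination is at most $\dfrac{\rho^2}{\rho-1-\sigma}\,\bar\eta$.*

*(b) On the LP (8) with $\epsilon\in(0,1)$ and $\delta=\epsilon(1+\sigma)^{-r}$, let $\eta_1\le1-\epsilon$ and $\eta_{t+1}\le(1+\sigma)\eta_t$ for all $t$. Termination takes more than $r$ iterations and a total penalty of at least $((1+\sigma/2)^{r/2}-1)/\sigma$.*

The choice $\rho=2(1+\sigma)$ gives total penalty at most $4(1+\sigma)\bar\eta$ in every dimension. For $\sigma=1$, doubling the penalty can lose an exponential factor, while tripling it loses at most a factor of 9.

### 4.2 Inexact Subproblems

Fix the penalties, and let $N\ge1$ satisfy (4) or (6) for the exact run. Suppose each computed iterate obeys $\|\hat y^t-\mathbf{prox}_{\eta_tg}(\hat y^{t-1})\|\le\epsilon/N$, with $\hat y^0=y^0$. The proximal map is nonexpansive, so these errors at most add up [1, Lemma 5], and $\|\hat y^N-y^*\|\le\epsilon$. The same $N$ therefore bounds the outer iterations of AL-CD at every target accuracy, with no need for penalties above $L$.

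### 4.3 Damping the Multiplier

If the penalty must stay at a small value $\eta$, the exponential loss can be avoided by pulling the multiplier toward its starting value:
$$
y^t=\mathbf{prox}_{\eta g}\big((1-\lambda)y^{t-1}+\lambda y^0\big),\qquad0<\lambda\le\min\{1,\eta/\eta^*\}.
$$
This is exact regularization [5, 6] computed by a fixed-point iteration. Since $\lambda(y^0-y^*)\in\eta K$, the point $y^*$ is fixed, and $\|y^t-y^*\|\le(1-\lambda)^t\|y^0-y^*\|$.

Our examples separate this known device from the usual update. On the path instance with $\sigma=1$ and $\delta=\eta=\lambda=1/4$, the damped method reaches error $32^{-r}$ within $15r$ iterations. The undamped method has a larger error for all $t\le4((3/2)^r-1)$ (Appendix B.3).

## 5 Numerical Illustration

Table 1 concerns one LP: the path instance (8) with $r=20$, $\sigma=1$ and $\delta=2^{-40}$. The entries are for exact arithmetic. They follow from the results above and their proofs, and no simulation was run.

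Table 1: Cost of reaching $y^*$ on a 20-variable network LP with $\eta^*=1$.

| Penalty $\eta_t$ | Iterations | Total penalty |
|---|---|---|
| $1$ | 1 | 1 |
| $1-2^{-20}$ | 1,048,576 | 1,048,575 |
| $0.99$ | between 1,048,576 and 1,059,167 | more than $10^6$ |
| $\frac12\cdot2^{t-1}$ | 21 | 1,048,575.5 |
| $\frac12\cdot3^{t-1}$ | 2 | 2 |

The second row attains (4) with equality. The last two rows lie on opposite sides of the threshold in Theorem 5.

# A Appendix A — Proofs of the Upper Bounds

Throughout this appendix, $C=-C$ is compact and convex. We write $h(z)=\max_{v\in C}\langle v,z\rangle$ for its support function and $d_k=d_k(C)$.

## A.1 An Inequality for Kolmogorov Widths

**Lemma 1** (Width Inequality). *Let $k\ge1$ and $\tau>0$. If $z\in\tau C$ and $\|z\|>\tau d_k$, then*
$$
h(z)+\tau d_k^2\ \ge\ \sqrt{d_{k-1}^2-d_k^2}\ \sqrt{\|z\|^2-\tau^2d_k^2}.\tag{10}
$$

*Proof.* Let $V$ be a subspace attaining $d_k$, and put $a=\sqrt{d_{k-1}^2-d_k^2}$. Write $z=p+q$ with $p\in V$ and $q\perp V$. Since $z\in\tau C$, we have $\|q\|\le\tau d_k$, and so
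$$
\|p\|^2\ge\|z\|^2-\tau^2d_k^2>0.
$$
The subspace $V'=V\cap p^\perp$ has dimension at most $k-1$. Hence some $v\in C$ has $\operatorname{dist}(v,V')\ge d_{k-1}$. For this $v$,
$$
d_{k-1}^2\le\operatorname{dist}(v,V')^2=\operatorname{dist}(v,V)^2+\frac{\langle v,p\rangle^2}{\|p\|^2}\le d_k^2+\frac{\langle v,p\rangle^2}{\|p\|^2}.
$$
As $C=-C$, we may choose the sign of $v$ so that $\langle v,p\rangle\ge a\|p\|$. Also $|\langle v,q\rangle|\le\operatorname{dist}(v,V)\,\|q\|\le\tau d_k^2$. Therefore $h(z)\ge\langle v,z\rangle\ge a\|p\|-\tau d_k^2$, which gives (10). $\square$

## A.2 Interpolation of the Iterates

A single step may pass several widths. To handle this, we connect the iterates by a curve built from $C$.

**Lemma 2** (Interpolation). *Under the hypotheses of Theorem 2, put $\tau(T)=\tau_0+\sigma T$. There is a curve $z:[0,T_t]\to\mathbb R^m$ with $z(T_s)=y^s-y^*$ for $0\le s\le t$, such that:*

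*(i) $z(T)\in\tau(T)C$ for all $T$;*

*(ii) on each interval $[T_{s-1},T_s)$, the function $\|z(T)\|^2$ is continuously differentiable with derivative $-2h(z(T))$;*

*(iii) at each $T_s$, the function $\|z(T)\|$ can only jump down.*

*Proof.* Write $e^s=y^s-y^*$. Since $e^s=e^0+\sum_{i\le s}\eta_i\Delta^i$ and $C$ is convex, $e^s\in\tau(T_s)C$. Let $\Pi$ denote Euclidean projection. Set $z(T_t)=e^t$, and for $1\le s\le t$ and $0\le\xi<\eta_s$ set
$$
z(T_{s-1}+\xi)=e^{s-1}-\Pi_{\xi C}(e^{s-1}).
$$
This point lies in $(\tau(T_{s-1})+\xi)C$. Since $\sigma\ge1$, this proves (i).

By Moreau's decomposition,
$$
\tfrac12\operatorname{dist}(e^{s-1},\xi C)^2=\max_z\ \big\{\langle e^{s-1},z\rangle-\xi h(z)-\tfrac12\|z\|^2\big\},
$$
and the unique maximizer is $z(T_{s-1}+\xi)$. The left side equals $\frac12\|z(T_{s-1}+\xi)\|^2$, and the maximizers are bounded by $\|e^{s-1}\|$. Danskin's theorem now gives (ii).

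For every $v\in C\subseteq\partial g(y^*)$, we have $\mathbf{prox}_{\eta_sg}(y^*+\eta_sv)=y^*$. Nonexpansiveness gives $\|e^s\|\le\|e^{s-1}-\eta_sv\|$. Thus $\|e^s\|\le\operatorname{dist}(e^{s-1},\eta_sC)$, which is the left limit of $\|z(T)\|$ at $T_s$. This proves (iii). $\square$

## A.3 Proofs of Theorems 1–3

*Proof of Theorem 2.* Let $B_k=\tau_0((1+\sigma)^k-1)/\sigma$. Then
$$
\tau(B_k)=(1+\sigma)^k\tau_0,\qquad B_k-B_{k-1}=\tau(B_{k-1}).
$$
We prove by induction that, whenever $B_k\le T_t$,
$$
\|z(B_k)\|\le\tau(B_k)\,d_k.\tag{11}
$$
For $k=0$, this follows from $z(0)\in\tau_0C$.

Let $k\ge1$, and put
$$
a=\sqrt{d_{k-1}^2-d_k^2},\qquad E(T)=\|z(T)\|^2-\tau(T)^2d_k^2.
$$
By Lemma 2, $E$ is nonincreasing. By the induction hypothesis, $E(B_{k-1})\le a^2\tau(B_{k-1})^2$.

Suppose that $E(B_k)>0$. Then $E>0$ on $[B_{k-1},B_k]$, so Lemma 1 applies to $z(T)$ throughout this interval. Away from the finitely many points $T_s$, we obtain
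$$
E'=-2\big(h(z)+\sigma\tau d_k^2\big)\le-2\big(h(z)+\tau d_k^2\big)\le-2a\sqrt E.
$$
Thus $(\sqrt E)'\le-a$. All jumps are downward, so
$$
\sqrt{E(B_k)}\le a\,\tau(B_{k-1})-a\,(B_k-B_{k-1})=0,
$$
a contradiction. This proves (11). Since $\|z\|$ is nonincreasing, (5) follows. $\square$

*Proof of Theorem 1.* If $\bar\eta=0$, the first iteration is exact and both claims hold. Otherwise let
$$
C_t=\operatorname{conv}\big\{\pm(y^0-y^*)/\bar\eta,\ \pm\Delta^1/\sigma,\dots,\pm\Delta^t/\sigma\big\}\subseteq K.
$$
Theorem 2 applies with $C=C_t$ and $\tau_0=\bar\eta$. Since $d_m(C_t)=0$ and $T_t\to\infty$, the method terminates.

Whenever $y^t=y^*$, we have $y^*-y^0=\sum_{s\le t}\eta_s\Delta^s$. Taking $\|\cdot\|_K$ gives $\bar\eta\le\sigma T_t$, which is the converse claim. The same identity puts $y^0-y^*$ in the span of the residuals. Hence $d_r(C_t)=0$ for every $t$, and Theorem 2 with $k=r$ gives (4). $\square$

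*Proof of Theorem 3.* Again we may assume $\bar\eta>0$. Let $C\subseteq K$ be the convex hull of $C_t$ and the ball of radius $\mu$ in $\operatorname{range}(A)$. Apply Lemma 2 with $\tau_0=\bar\eta$, and write $\phi=\|z\|$. Suppose that (6) holds and $\phi(T_t)>0$.

Both $z/\tau$ and $\mu z/\phi$ belong to $C$, so $h(z)\ge\max\{\phi^2/\tau,\ \mu\phi\}$. Away from the points $T_s$, it follows that
$$
\phi'\le-\max\{\phi/\tau,\ \mu\}.
$$
Since $\tau'=\sigma$, the first bound shows that $\phi\,\tau^{1/\sigma}$ is nonincreasing. Choose $S\ge0$ with $\tau(S)=\bar\eta^{1/(1+\sigma)}L^{\sigma/(1+\sigma)}$, which is possible because $L\ge\bar\eta$. The right side of (6) equals $S+\tau(S)$. We have
$$
\phi(S)\le\mu L\,\bar\eta^{1/\sigma}\,\tau(S)^{-1/\sigma}=\mu\,\tau(S).
$$
The second bound then gives $\phi(S+\tau(S))\le0$, a contradiction. $\square$

# B Appendix B — Lower Bounds and Consequences

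## B.1 A Two-Variable Example

Let $A$ have columns $(1,-1)^T$ and $(0,1)^T$, and let $w=(1,\theta)^T$ with $\theta>0$. Take $b=Aw$, $c=A^TAw$, $X=\{x\ge0\}$ and $y^0=0$. Then $y^*=-Aw$ and $K=\{A(w-x):x\ge0\}$, so $\eta^*=\bar\eta=1$.

Write $y^t-y^*=Az^t$. Then $z^0=w$ and $z^t=z^{t-1}+\eta_t(x^t-w)\ge z^{t-1}-\eta_tw$. Dual feasibility of $y^1$ means $A^TAz^1\ge0$, whose second row gives $z^1_2\ge z^1_1\ge1-\eta_1$. Each later step lowers $z_2$ by at most $\theta\eta_t$. If $\eta_1<1$, termination therefore needs total penalty at least $(1-\eta_1)/\theta$, which is unbounded as $\theta\to0$.

## B.2 Proof of Theorem 4

Put $y^*=-Aw$. Then $c+A^Ty^*=0$, so $K=-AX=A[-\sigma w,w]$. This set contains a neighborhood of zero in $\operatorname{range}(A)$, so $y^*$ is the unique minimizer there. Since $A$ is injective, $K\cap(-K)=A[-w,w]$. Together with $y^0-y^*=Aw$, this gives $\eta^*=\bar\eta=1$ and $\sigma_X=\sigma$.

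Write $y^t-y^*=Az^t$ and $\tau_t=1+\sigma T_t$. Then
$$
z^0=w,\qquad z^t=z^{t-1}+\eta_tx^t,\qquad z^t\le\tau_tw.
$$
The reduced cost is $c+A^Ty^t=Qz^t$, so optimality of $x^t$ gives
$$
(Qz^t)_j<0\quad\Longrightarrow\quad x_j^t=\sigma w_j.\tag{12}
$$

**Lemma 3** (Nonnegativity). *For all $t$, $z^t\ge0$.*

*Proof.* Suppose $z^{t-1}\ge0$. Write $z^t=p-q$, where $p,q\ge0$ have disjoint supports. If $q_j>0$, then $x_j^t<0$, so $(Qz^t)_j\ge0$ by (12). The off-diagonal entries of $Q$ are nonpositive, and hence
$$
0\le q^TQz^t=q^TQp-q^TQq\le-q^TQq.
$$
As $Q$ is positive definite, $q=0$. $\square$

The next lemma says that each coordinate of the error stays positive until its own index $N_j$. The reason is that it grows at full speed while its predecessor is still large.

**Lemma 4** (Propagation). *Under (9), for $j=1,\dots,r$,*
$$
z_j^t\ \ge\ \frac{\delta}{1+\sigma}\,\tau_tw_j\qquad\text{for all }t\le N_j.\tag{13}
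$$

*Proof.* We use induction on $j$, and first show that
$$
z_j^t=\tau_tw_j\qquad\text{for }t\le N_{j-1}.\tag{14}
$$
For $j=1$, this is the initial condition. For $j\ge2$ and $1\le t\le N_{j-1}$, Lemma 3, condition (7) and inequality (13) for $j-1$ give
$$
(Qz^t)_j\le Q_{jj}\big(z_j^t-\beta z_{j-1}^t\big)\le Q_{jj}\tau_t\Big(w_j-\frac{\beta\delta}{1+\sigma}w_{j-1}\Big)=-Q_{jj}\tau_tw_j<0.
$$
By (12), $x_j^t=\sigma w_j$ at all these steps. This proves (14), and with it (13) for $t\le N_{j-1}$.

Now let $N_{j-1}<t\le N_j$. The bound $x_j\ge-w_j$ and condition (9) give
$$
z_j^t\ge\big(\tau_{N_{j-1}}-(T_t-T_{N_{j-1}})\big)w_j\ge\delta\,\tau_{N_{j-1}}w_j.
$$
Condition (9) also gives $\tau_t\le(1+\sigma)\tau_{N_{j-1}}$, and (13) follows. $\square$

Taking $j=r$ shows that $z^t\ne0$ for $t\le N_r$. Since $A$ is injective, Theorem 4 follows. $\square$

## B.3 Proofs of the Remaining Statements

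Call the indices $N_1,\dots,N_r$ *maximal* if each is chosen in turn as large as (9) allows. They are finite because $T_t\to\infty$. For maximal indices,
$$
T_{N_j+1}-T_{N_{j-1}}>(1-\delta)\,\tau_{N_{j-1}}.\tag{15}
$$

*Proof of Corollary 1.* (a) Take maximal indices. Since $\eta_{N_j+1}\le\delta\le\delta\tau_{N_{j-1}}$, inequality (15) gives $T_{N_j}-T_{N_{j-1}}\ge(1-2\delta)\tau_{N_{j-1}}$. Hence $\tau_{N_r}\ge(1+(1-2\delta)\sigma)^r$, and Theorem 4 applies.

(b) Take $N_j=2^j-1$. Then $\tau_{N_{j-1}}\le2^{j-1}$, and
$$
T_{N_j}-T_{N_{j-1}}=2^{j-1}\eta=\tau_{N_{j-1}}-(1-\eta)\le\tau_{N_{j-1}}-\epsilon\le(1-\delta)\tau_{N_{j-1}}.
$$
So (9) holds, and none of the first $2^r-1$ iterates is optimal. $\square$

*Proof of Corollary 2.* We use the exponential formula [19]: the gradient flow of a finite convex function $J$ satisfies
$$
v(T)=\lim_{N\to\infty}\big(\mathbf{prox}_{(T/N)J}\big)^N(f).
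$$
Assume $f\ne0$. The set $C=\partial J(0)$ is compact, convex and symmetric, and it has dimension $r$. It contains every subgradient of $J$, and $f\in\|f\|_*C$. Apply Theorem 2 with $y^*=0$, $\sigma=1$ and $k=r$. For $T=(2^r-1)\|f\|_*$, every term in the limit is zero, so $v(T)=0$.

For optimality, take the path instance (8) with $\sigma=1$. Put $J(v)=\sum_jw_j|v_j-v_{j+1}|$ and $f=Aw$, so that $\|f\|_*=1$. The vectors $Az^t$ are the proximal iterates of $J$ from $f$. Let $T=(2-2\delta)^r-1$ with $\delta<1/2$, and use the constant step $T/N\le\delta$. By the proof of Corollary 1(a) and (13), $z^N_r\ge\delta w_r/2$. The last coordinate of $Az^N$ is $-z_r^N$, so the limit $v(T)$ is nonzero. Now let $\delta\to0$. $\square$

*Proof of Theorem 5.* (a) We have $\|y^{s-1}-y^*\|_K\le\bar\eta+\sigma T_{s-1}$. So step $s$ is exact whenever $\eta_s\ge\bar\eta+\sigma T_{s-1}$. Also $T_{s-1}<\eta_s/(\rho-1)$. A step that is not exact therefore satisfies
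$$
\eta_s<\bar\eta+\frac{\sigma\eta_s}{\rho-1},\qquad\text{that is,}\qquad\eta_s<\frac{(\rho-1)\,\bar\eta}{\rho-1-\sigma}.
$$
If $s$ is the last such step, the total penalty at termination is $T_{s+1}<\rho^2\eta_s/(\rho-1)$, which gives the claim. If there is no such step, the total is $\eta_1\le\bar\eta$, and the claim holds as well.

(b) From $\eta_{t+1}\le\eta_t+\sigma\eta_t$, induction gives $\eta_{t+1}\le\eta_1+\sigma T_t\le\tau_t-\epsilon$. Take maximal indices. By (9), $\tau_{N_j}\le(1+\sigma)^j$, so $\eta_{N_j+1}\le(1-\delta)\tau_{N_j}$. Hence $N_{j+1}\ge N_j+1$ for $0\le j<r$, and $N_r\ge r$.

Put $N_{r+1}=N_r+1$. By Theorem 4, termination occurs no earlier than this index. Inequality (15) and $\delta\le1/2$ give
$$
\tau_{N_{j+1}}\ge\tau_{N_j+1}>(1+\sigma/2)\,\tau_{N_{j-1}},\qquad j=1,\dots,r.
$$
Therefore $\tau_{N_{r+1}}\ge(1+\sigma/2)^{r/2}$, which is the claimed bound on the total penalty. $\square$

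*The comparison in Section 4.3.* For the stated parameters, $w_j=32^{1-j}$ and $\|y^0-y^*\|=\|Aw\|<2$. The damped error is at most $2(3/4)^t$, which is below $32^{-r}$ for $t\ge15r$. For the undamped method, the proof of Corollary 1(a) gives $N_r\ge4((3/2)^r-1)$. For $t\le N_r$, inequality (13) gives $\|y^t-y^*\|\ge z_r^t\ge w_r/8>32^{-r}$. $\square$
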